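# The Optimal Trade-off between Arithmetic and Order of Convergence for Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods that find a simple zero of a map of $R^n$ with Lipschitz Jacobian from function values, in exact real arithmetic, using on average at most $A$ operations per function value. For large $n$ and $A\ge c_0n$, where $c_0$ is an absolute constant, we prove that the logarithm of the best local r-order per function value is
$$\frac{\log\min\{A,n^2\}+O(\log\log n)}{2n}.$$
A block Krylov method attains this value. The matching bound holds for all methods built from arithmetic operations, square roots and sign tests, with no limit on storage. Thus the efficiency $(\log n)/(2n)$ proved for column correction methods with $O(n^2)$ operations per function value can be reached, to leading order, with $O(n)$ operations, and is then the best possible. The efficiency $(\log n)/n$ of the secant method requires $n^{2-o(1)}$ operations per function value.

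**Key words.** nonlinear equations, column correction, r-order, efficiency, block Krylov method, lower bound.

**AMS subject classifications.** 65H10, 65Y20, 68Q17

## 1. Introduction

We study the system
$$F(x)=0, \tag{1.1}$$
where $F$ maps an open convex subset of $R^n$ into $R^n$ and has a Lipschitz continuous Jacobian. We seek a zero $x^*$ at which $F'(x^*)$ is nonsingular, and only values of $F$ are available. A method for (1.1) has two costs: the function values it requests and the arithmetic it performs on them. Its *efficiency* is the logarithm of its r-order per function value. Its *overhead* is the number of arithmetic operations per function value.

The finite-difference Newton method needs $n+1$ function values for order two. Shamanskii's method [21] uses each difference Jacobian for $m$ steps and has order $m+1$. A suitable $m$ gives efficiency asymptotic to $(\log n)/n$; see Brent [4]. Wolfe's secant method [23] has the same leading term when its steps stay in general position [18]. With the usual factorizations and updates [12], these methods have overhead of order $n^2$. Newton–Krylov methods with short recurrences [14] have overhead $O(n)$. In general, however, they need a number of function values proportional to $n$ for each accurate Newton step, which gives an efficiency of order $1/n$.

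Li and Liu [17] worked on both costs at once. Their subject is the successive column correction (SCC) method, which renews one column of the approximate Jacobian per iteration and uses two function values to do so. They gave a QR update for it whose average cost, about $\frac{16}{3}n^2$ multiplications, is less than half of that for Broyden's method. They also added a column-secant update, obtaining the CSSCC method. Provided that its safeguard is always passed, this raises the bound on the r-order from the positive root of $\tau^n-\tau^{n-1}-1$ to that of $\tau^{n-1}-\tau^{n-2}-1$. Both bounds give an efficiency asymptotic to $(\log n)/(2n)$.

Their two improvements raise a single question: how high an order can be bought with a given amount of arithmetic? Efficiency measures that charge for arithmetic go back at least to Kung and Traub [15], and they are used to compare particular methods for systems [13]. The well known bounds on the order itself count only evaluations. These include the theorem of Brent, Winograd and Wolfe [5] and Colbrook's proof of the Kung–Traub conjecture [6], both for one equation. The matrix-vector lower bounds for linear systems [3, 7] likewise leave the arithmetic free. We know of no earlier determination of the best order for (1.1) under a limit on the overhead.

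We show that, for large $n$ and $A\ge c_0n$, the best efficiency with overhead $A$ is
$$\frac{\log\min\{A,n^2\}+O(\log\log n)}{2n}. \tag{1.2}$$
Informally, $n$ function values can multiply the number of correct digits by about $\min\{\sqrt A,n\}$, and by no more. The reason for the square root is as follows. Once a Jacobian has been preprocessed, a linear system can be solved with about $d$ further function values and $n^2/d$ operations. Fitting $m$ such solves into $n$ function values means $d\approx n/m$, and so $m^2$ operations per function value.

The linear solver in our method is adapted from the work of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [9, 10] on sparse exact linear algebra. Our main work is the lower bound. It shows that the cost $n^2/d$ cannot be substantially reduced, even with arbitrary preprocessing and approximate solutions, and that nonlinear use of the function values does not help. All results concern local convergence in exact arithmetic, and a one-time initial cost is not charged.

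Section 2 defines the model and states the main theorem. Section 3 gives the method and its convergence analysis. Section 4 proves a lower bound for linear problems, and section 5 applies it to (1.1). Section 6 contains some concluding remarks.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Logarithms are natural, and $\ell=\lceil\log n\rceil$.

## 2. Efficiency and overhead

A *method* is a possibly infinite computation tree. Its input is a point $x_0$ and a matrix $B_0$, which approximate $x^*$ and $F'(x^*)$. Each node does one of the following:

1. It performs one of $+,-,\times,/,\sqrt{\ }$ on available numbers.
2. It branches on the sign of an available number.
3. It evaluates $F$ at a point whose coordinates are available numbers.

The available numbers are the input, all earlier results and arbitrary real constants. Nodes of the first two kinds are called *operations*. We require neither bounded storage nor a stationary iteration formula.

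Let $x_1=x_0,x_2,\dots$ be the evaluation points of a run, and let $\operatorname{ops}(k)$ be the number of operations before the $k$th evaluation. A run with finitely many evaluations is regarded as repeating its last one with no further operations. Put
$$\varepsilon_k=\min_{i\le k}\|x_i-x^*\|,\qquad \psi_k=\log\max\{1,\log(1/\varepsilon_k)\}.$$
The *overhead* of the run is $\limsup\operatorname{ops}(k)/k$, and its *efficiency* is $\liminf\psi_k/k$. Measuring the error at evaluation points loses nothing. If a method reports some other approximation after each evaluation, we can evaluate $F$ there whenever $k$ is a perfect square.

A method *attains efficiency $e$ with overhead $A$* if, for every $F$ and $x^*$ as in section 1, all runs with $(x_0,B_0)$ sufficiently close to $(x^*,F'(x^*))$ have efficiency at least $e$ and overhead at most $A$. Let $\mathcal E(n,A)$ be the supremum of such $e$.

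**THEOREM 2.1.** *There are absolute constants $c_0$ and $n_0$ such that, for $n\ge n_0$ and $A\ge c_0n$,*
$$-8\log\log n-O(1)\ \le\ 2n\,\mathcal E(n,A)-\log\min\{A,n^2\}\ \le\ 6\log\log n+O(1).$$
*The implied constants are absolute.*

This also determines the best total cost. Suppose that a function value costs as much as $K$ operations. Define $\mathcal E_{\rm tot}(n,K)$ in the same way as $\mathcal E(n,A)$, but with the quantity $\liminf\psi_k/(Kk+\operatorname{ops}(k))$ and no limit on the overhead.

**COROLLARY 2.2.** *For $n\ge n_0$ and $K\ge n$, we have $\mathcal E_{\rm tot}(n,K)=\Theta\big((\log n)/(nK)\big)$. If $n\to\infty$ and $K/n\to\infty$, then*
$$\mathcal E_{\rm tot}(n,K)=(1+o(1))\,\frac{\log\min\{K,n^2\}}{2nK}.$$

For example, if $K$ is proportional to $n$, the optimal asymptotic cost of doubling the number of correct digits is $\Theta(n^2/\log n)$. The analysis in [17] gives $O(n^3/\log n)$ for the SCC and CSSCC methods. Both results are proved at the end of section 5.

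## 3. A block Krylov correction method

Instead of renewing the columns of an approximate Jacobian, we renew the columns of a block Krylov sequence and keep only their short projections. Put
$$a=\min\{A,n^2\},\quad m=\lfloor\sqrt a/\ell^4\rfloor,\quad s=m\ell,\quad s'=m\ell^2,\quad d=\lceil n/s\rceil,\quad d'=\lceil n/s'\rceil .$$
For large $n$ and $A\ge n$ we have $m\ge1$ and $s'\le n/\ell^2$.

Let $U_s$ be the $n\times s$ matrix whose $(i,j)$ entry is $1$ if $i\equiv j\pmod s$ and $0$ otherwise. A product with $U_s$ or $U_s^T$ takes at most $n$ operations. Let $\mathcal K_s(G)$ consist of the first $n$ columns of $[U_s,GU_s,G^2U_s,\dots]$. The next lemma and its proof come from [10, Theorem 2.1], where $s$ divides $n$.

**LEMMA 3.1.** *If all leading principal minors of $J$ are nonzero, then $\det\mathcal K_s(DJD)$ is a nonzero polynomial in the entries of the diagonal matrix $D$.*

*Proof.* We use induction on $n$. If $n\le s$, the matrix is the identity. Otherwise, set the last $s$ diagonal entries of $D$ to zero, and let $\tilde G$ be the leading block of $DJD$ of order $n-s$. Then
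$$\mathcal K_s(DJD)=\begin{bmatrix}*&\tilde G\,\mathcal K_s(\tilde G)\\ \Sigma&0\end{bmatrix},$$
where $\Sigma$, formed by the last $s$ rows of $U_s$, is a permutation matrix. Both $\det\tilde G$ and $\det\mathcal K_s(\tilde G)$ are nonzero polynomials. ∎

For a permutation matrix $\Pi$ and a diagonal matrix $D$, define
$$G=D\Pi JD,\qquad H=\mathcal K_{s'}(G^T)^T\,G\,\mathcal K_s(G),\qquad \Delta_{\Pi,D}(J)=\det H .$$
If $H$ is nonsingular, then
$$G^{-1}=\mathcal K_s(G)\,H^{-1}\,\mathcal K_{s'}(G^T)^T,\qquad J^{-1}=DG^{-1}D\Pi. \tag{3.1}$$
This is the factorization of [9], with unequal block sizes. Taking $s'$ much larger than $s$ reduces the number of products needed to form $H$ from about $2n$ to $n+o(n)$.

For nonsingular $J$, some $\Pi$ makes all leading principal minors of $\Pi J$ nonzero. By Lemma 3.1, applied to $\Pi J$ and its transpose, $\Delta_{\Pi,D}(J)$ is then a nonzero polynomial in $D$. Its degree is at most $4n^2$. It is therefore nonzero for some $D$ with diagonal entries in $\{1,\dots,4n^2+1\}$. Let $\mathcal P$ be the finite set of all pairs $(\Pi,D)$ with such entries.

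The matrix $H$ consists of the blocks
$$H_i=U_{s'}^TG^iU_s,\qquad 1\le i\le d+d'-1,$$
in a block Hankel arrangement, truncated to order $n$. Group its rows by their position within a block, in decreasing order of block index. Group its columns in the same way, in increasing order. The result $T$ is an $s'\times s$ array of rectangular Toeplitz matrices. Hence, if $Z$ is the down-shift matrix, $T-ZTZ^T$ vanishes outside $s'$ rows and $s$ columns. This remains true when the $H_i$ are replaced by arbitrary approximations. We use the following published result.

**LEMMA 3.2** (Morf; Bitmead and Anderson; see [1], [2], [19], [20, Chapter 5]). *Let $T$ be a real nonsingular $n\times n$ matrix, and let $T-ZTZ^T$ be given as the product of an $n\times\alpha$ and an $\alpha\times n$ matrix. After $O(\alpha^2n\log^2n)$ operations, each system with matrix $T$ can be solved in $O(\alpha n\log n)$ operations.*

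The underlying algorithm needs nonzero leading principal minors. Over the reals it is applied to $T^TT$, whose displacement rank is $O(\alpha)$, so no randomization is needed. In our case $\alpha=s+s'$.

**ALGORITHM 3.1.** *Given $x_0$ and $B_0$, first choose $(\Pi,D)\in\mathcal P$ to maximize $|\Delta_{\Pi,D}(B_0)|$, and set $y_0=x_0$. Then repeat the following cycle, stopping if a residual $F(y_i)$ vanishes.*

1. *Evaluate $F(y_0)$, set $h=\|F(y_0)\|$, and define*
$$g(v)=D\Pi\,\frac{F(y_0+hDv)-F(y_0)}{h}.$$
2. *For each column $u$ of $U_s$, compute the iterates $g(u),g^2(u),\dots,g^{d+d'-1}(u)$ and multiply them by $U_{s'}^T$. Use the results as the columns of the blocks $H_i$ of a matrix $\hat H$. Preprocess $\hat H$ by Lemma 3.2.*
3. *For $i=0,\dots,m-1$:*
   - (a) *Evaluate $F(y_i)$ if $i>0$. Set $\beta=\|F(y_i)\|$ and $b=D\Pi F(y_i)/\beta$.*
   - (b) *Stack the vectors $U_{s'}^Tb,\ U_{s'}^Tg(b),\dots,U_{s'}^Tg^{d'-1}(b)$, and let $\hat b$ consist of the first $n$ entries.*
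   - (c) *Solve $\hat Hz=\hat b$. Pad $z$ with zeros and split it into $z_0,\dots,z_{d-1}\in R^s$.*
   - (d) *Set $v=U_sz_0+g\big(U_sz_1+\cdots+g(U_sz_{d-1})\cdots\big)$ and $y_{i+1}=y_i-\beta Dv$.*
4. *Replace $y_0$ by $y_m$.*

The initial search is made once and does not affect the overhead. Its only purpose is to make the method deterministic. One may instead obtain $\Pi$ from Gaussian elimination with partial pivoting on $B_0$; almost every $D$ will then do.

**THEOREM 3.3.** *There are absolute constants $c_0,n_0$ such that the following holds for $n\ge n_0$ and $A\ge c_0n$. If $(x_0,B_0)$ is sufficiently close to $(x^*,F'(x^*))$, then Algorithm 3.1 is well defined. Unless it stops at $x^*$, its iterates converge q-superlinearly, with order at least $m+1$ per cycle. Its overhead is at most $A$, and its efficiency is at least*
$$\frac{\log\min\{A,n^2\}-8\log\ell-O(1)}{2n}.$$

*Proof.* Let $J=F'(x^*)$. Since $\mathcal P$ is finite and some $\Delta_{\Pi,D}(J)$ is nonzero, the chosen pair has $\Delta_{\Pi,D}(J)\ne0$ when $B_0$ is close to $J$. Form $G$ and $H$ from $J$ and this pair. In the error estimates, the constants may depend on $F$ and $n$ but not on the cycle.

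Let $\varepsilon=\|y_0-x^*\|$ be small. Then $h=O(\varepsilon)$, and the Lipschitz condition gives
$$g(v)=Gv+O(\varepsilon)$$
uniformly for $v$ in bounded sets. Thus $\hat H=H+O(\varepsilon)$, and $\hat H^{-1}$ exists and is bounded. The vectors $b$ are bounded, so steps 3(b)–(d) and (3.1) give $v=G^{-1}b+O(\varepsilon)$. As long as $\|y_i-x^*\|\le\varepsilon$, it follows that
$$y_{i+1}-x^*=y_i-x^*-J^{-1}F(y_i)+O(\varepsilon\|F(y_i)\|)=O(\varepsilon\|y_i-x^*\|).$$
By induction this holds throughout the cycle, and $\|y_m-x^*\|=O(\varepsilon^{m+1})$. The convergence statements follow.

The number of function values in a cycle is
$$m+s(d+d'-1)+m(d+d'-2)=(s+m)(d+d'-1).$$
This is at least $n$ and at most
$$(1+1/\ell)(n+n/\ell+s)=n(1+O(1/\ell)).$$
Since $\frac12\log a-4\log\ell\le\log(m+1)\le\ell$, we obtain the stated efficiency.

Apart from Lemma 3.2, the method uses at most $c_1n$ operations per function value, with $c_1$ absolute. The applications of Lemma 3.2 in one cycle cost
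$$O(s'^2n\ell^2)+O(ms'n\ell)=O(an/\ell^2).$$
The overhead is therefore at most $c_1n+O(A/\ell^2)$. This is at most $A$ if $c_0=2c_1$ and $n$ is large. ∎

## 4. A lower bound for linear schemes

We next consider computations that are linear in the right-hand side $b$ and can multiply vectors by a matrix $M$. They may also use a limited number of parameters, which can depend on $M$ in any way.

A *linear scheme* with $t$ products and $c$ parameters is a recurrence
$$V_i(M,\theta)=T_i(\theta)+\sum_{l<i}T_{il}(\theta)\,M\,V_l(M,\theta),\qquad i=1,\dots,t. \tag{4.1}$$
Here $T_i$ and $T_{il}$ are fixed $n\times n$ matrices of polynomials in $\theta\in R^c$. The vector $V_ib$ is the $i$th vector to be multiplied by $M$. The scheme *solves $M$ to accuracy $\eta$ in dimension $r$* if there are $\theta\in R^c$, $\gamma\in R^t$ and an $r$-dimensional subspace on which
$$\Big\|\Big(I-M\sum_{i\le t}\gamma_iV_i(M,\theta)\Big)b\Big\|\le\eta\|b\|. \tag{4.2}$$
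We shall show that, when $t^2$ is small compared with $r$, this requires roughly $ct\ge r^2$ for most $M$. No bound is placed on $\theta$, on $\gamma$ or on the coefficients of the scheme. For this reason a dimension count for exact solutions would not suffice.

We say that a semialgebraic set or map has *bounded complexity* if the number and degrees of the polynomials describing it are bounded in terms of the fixed integer parameters, whatever their real coefficients. We use these standard facts [8]:

- First-order definitions preserve bounded complexity.
- Whenever solutions of a semialgebraic condition exist, one can be chosen as a semialgebraic function of bounded complexity.
- Such a function is $C^1$ on an open subset of its domain, of bounded complexity, whose complement in the domain is a null set.
- A function of one variable of bounded complexity has a bounded number of intervals of monotonicity.

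A *unit Gaussian* vector or matrix has independent normal entries with variance one and arbitrary means. In this section $C$ denotes constants that depend only on the integer parameters, including the degrees in (4.1).

**LEMMA 4.1.** *Let $g$ be a semialgebraic map of bounded complexity on $\Omega$, with $\|g\|\le\eta$, and let $y$ be unit Gaussian. For $L>0$, the probability that $y\in\Omega$ and that $g'(y)$ either does not exist or has norm greater than $L\eta$ is at most $C/L$.*

*Proof.* Restrict $g$ to the open set on which it is $C^1$. On a line parallel to the $j$th axis, each component $g_i$ has a bounded number of intervals of monotonicity. The integral of $|\partial_jg_i|$ along that line is therefore at most $C\eta$. The density of $y_j$ is at most one, so Fubini's theorem bounds the expectation of $\|g'(y)\|1_\Omega(y)$ by $C\eta$. Now apply Markov's inequality. ∎

The next lemma says that, on a small space of matrices, a few columns control most of the rows. What matters is that the constant is independent of the space. The proof combines a change of density in the manner of Lewis [16] with a maximal rank argument of Flanders [11].

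**LEMMA 4.2.** *Let $c\ge2$ and $\kappa\ge1$ be integers, and put $\sigma=\lceil(\kappa+1)\log c\rceil$. There is $C=C(n,c,\kappa)$ with the following property. For every linear space $\mathcal N$ of $n\times n$ matrices with $\dim\mathcal N\le c$, there are orthogonal projections $P,Q$ such that*
$$\operatorname{rank}P\le\sigma,\qquad \operatorname{rank}Q\ge n-2c/\kappa,\qquad \|Q\nu\|_F\le C\|\nu P\|_F\quad(\nu\in\mathcal N).$$

*Proof.* Let $c'=\dim\mathcal N$, which we may assume positive. First consider the compact set of all tuples of $n\times n$ matrices $(\mu_1,\dots,\mu_{c'})$ such that
$$\sum_i\mu_i\mu_i^T\preceq\kappa I,\qquad \|\mu(\xi)\|_F\le\|\xi\|\quad(\xi\in R^{c'}), \tag{4.3}$$
where $\mu(\xi)=\sum_i\xi_i\mu_i$. We claim that each tuple admits a projection $P$ of rank at most $\sigma$ with
$$\|\xi\|^2\le C\big(\|\mu(\xi)P\|_F^2+\|\xi\|^2-\|\mu(\xi)\|_F^2\big). \tag{4.4}$$

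The vectors with $\|\mu(\xi)\|_F=\|\xi\|$ form a subspace $\mathcal A_0$. Given a subspace $\mathcal A\subset\mathcal A_0$, choose $v\in R^n$ to maximize the rank of $\xi\mapsto\mu(\xi)v$ on $\mathcal A$. Let $\mathcal W$ be the image of this map and $\mathcal A'$ its kernel.

For $\xi\in\mathcal A'$, the range of $\mu(\xi)$ lies in $\mathcal W$. Indeed, if $\mu(\xi)v'\notin\mathcal W$, adding a small multiple of $v'$ to $v$ would increase the rank. Let $P_{\mathcal W}$ be the projection onto $\mathcal W$. Summing $\|P_{\mathcal W}\mu(\xi)\|_F^2$ over an orthonormal basis of $\mathcal A'$ gives
$$\dim\mathcal A'\le\operatorname{tr}\Big(P_{\mathcal W}\sum_i\mu_i\mu_i^T\Big)\le\kappa\dim\mathcal W=\kappa(\dim\mathcal A-\dim\mathcal A').$$
Thus $\dim\mathcal A'\le\frac{\kappa}{\kappa+1}\dim\mathcal A$. Starting from $\mathcal A_0$, we reach the zero subspace in at most $\sigma$ steps.

Let $P$ project onto the span of the chosen vectors $v$. The quadratic form on the right of (4.4) is then positive definite. With the same $P$, it is uniformly positive definite for all nearby tuples. Compactness gives one constant $C$ for all tuples, which proves the claim.

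Now fix $\epsilon>0$. For a positive definite matrix $H$, let $\Gamma(H)$ be the Gram matrix of a fixed Frobenius-orthonormal basis of $\mathcal N$ in the inner product
$$\operatorname{tr}(\nu^TH\tilde\nu)+\epsilon\langle\nu,\tilde\nu\rangle. \tag{4.5}$$
Since $\Gamma(H)\succeq\epsilon I$, the function
$$\log\det\Gamma(H)+\kappa(\operatorname{tr}H-\log\det H)$$
attains its minimum at some positive definite $H$. For this $H$, let $\nu_1,\dots,\nu_{c'}$ be orthonormal in (4.5), and put $\mu_i=H^{1/2}\nu_i$. The vanishing of the gradient says that $\sum_i\nu_i\nu_i^T=\kappa(H^{-1}-I)$, that is,
$$\sum_i\mu_i\mu_i^T=\kappa(I-H). \tag{4.6}$$
For $\nu=\sum_i\xi_i\nu_i$ we also have $\|\xi\|^2=\|\mu(\xi)\|_F^2+\epsilon\|\nu\|_F^2$. So (4.3) holds.

By (4.6), $H\preceq I$ and $\operatorname{tr}(I-H)\le c/\kappa$. Hence at most $2c/\kappa$ eigenvalues of $H$ are below $1/2$. Let $Q$ project onto the span of the remaining eigenvectors. By (4.4),
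$$\tfrac12\|Q\nu\|_F^2\le\|\mu(\xi)\|_F^2\le\|\xi\|^2\le C\big(\|\nu P\|_F^2+\epsilon\|\nu\|_F^2\big).$$
Finally, let $\epsilon\to0$ along a sequence on which $P$ and $Q$ converge. ∎

**THEOREM 4.3.** *Let $c,\kappa,\sigma$ be as in Lemma 4.2, and suppose that*
$$r-t\sigma-t^2>2c/\kappa. \tag{4.7}$$
*Fix a linear scheme with $t\ge1$ products and $c$ parameters, and let $M$ be unit Gaussian. For $L\ge1$, the probability that $\|M\|\le L$ and that the scheme solves $M$ to accuracy $L^{-4t}$ in dimension $r$ is at most $C/L$. The constant does not depend on the mean of $M$ or on the coefficients of the scheme.*

*Proof.* We may assume that $L$ is large. The plan is to differentiate (4.2) with respect to $M$ and use the result to remove the products one at a time.

Let $\Omega$ be the set of matrices in the statement. Choose suitable parameters $\theta(M)$ semialgebraically on $\Omega$. After removing a null set, $\Omega$ is open and $\theta$ is $C^1$. Write $V_i=V_i(M,\theta(M))$.

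The gradients of the $c$ components of $\theta$ are $n\times n$ matrices. Let $\mathcal N(M)$ be their span, and choose $P(M),Q(M)$ semialgebraically as in Lemma 4.2. For $0\le j\le t$, put
$$r_j=r-t\sigma-(t-j)t,\qquad \eta_j=L^{-3j-1}.$$
Let $\Omega_j$ be the set of $M\in\Omega$ for which there are $\gamma\in R^j$ and an $n\times r_j$ matrix $B$ with orthonormal columns such that
$$\Big\|\Big(I-M\sum_{i\le j}\gamma_iV_i\Big)B\Big\|\le\eta_j,\qquad PV_iB=0\quad(1\le i\le t). \tag{4.8}$$

The equations $PV_ib=0$ impose at most $t\sigma$ conditions on $b$, and $L^{-4t}\le\eta_t$. Therefore $\Omega_t=\Omega$. On the other hand, $\Omega_0$ is empty, since $r_0>0$ and $\eta_0<1$. It suffices to prove that $\Omega_j\setminus\Omega_{j-1}$ has probability at most $C/L$ for $1\le j\le t$.

Choose $\gamma(M)$ and $B(M)$ semialgebraically on $\Omega_j$, and put
$$X=\sum_{i\le j}\gamma_iV_i,\qquad Y=I-MX.$$
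Apply Lemma 4.1 to $B$ and to $YB$. Outside a set of probability $C/L$, all these functions are differentiable, and their derivatives in any direction $E$ satisfy
$$\|B'[E]\|\le L\|E\|_F,\qquad \|(YB)'[E]\|\le L\eta_j\|E\|_F. \tag{4.9}$$
Fix such an $M$. We show that it belongs to $\Omega_{j-1}$.

The square matrix $Y$ has at least $r_j$ singular values not exceeding $\eta_j$. By (4.7), $r_j+\operatorname{rank}Q>n$. Hence there is a unit vector $u$ with
$$Qu=u,\qquad \|Y^Tu\|\le\eta_j.$$
Let $\mathcal V$ be the set of vectors $b$ in the range of $B$ such that $u^TMV_ib=0$ for all $i\le j$. It is a subspace of dimension at least $r_{j-1}$. Take a unit vector $b\in\mathcal V$. The identity $Y'[E]B=(YB)'[E]-YB'[E]$ and (4.9) give
$$|u^TY'[E]b|\le2L\eta_j\|E\|_F. \tag{4.10}$$

We now compute this derivative by the chain rule. The variation of $\gamma$ contributes nothing, by the definition of $\mathcal V$. The variation of $\theta$ contributes $-\langle\nu,E\rangle$ for some $\nu\in\mathcal N(M)$. For fixed $\theta$, induction in (4.1) shows that
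$$\partial_MV_i[E]=\sum_{l<i}S_{il}\,E\,V_l,$$
with matrices $S_{il}$ independent of $E$. Consequently,
$$u^TY'[E]b=-\langle\Phi+\nu,E\rangle,\qquad \Phi=u(Xb)^T+\sum_{l<j}u_l(V_lb)^T,$$
where *the vectors $u_l$ do not depend on $b$*.

By (4.10), $\|\Phi+\nu\|_F\le2L\eta_j$. By (4.8), $\Phi P=0$, so $\|\nu P\|_F\le2L\eta_j$. Lemma 4.2 now gives $\|\nu^Tu\|\le\|Q\nu\|_F\le CL\eta_j$. Therefore $\|\Phi^Tu\|\le CL\eta_j$.

But $\Phi^Tu=(X-\tilde X)b$, where
$$\tilde X=-\sum_{l<j}(u_l^Tu)\,V_l$$
is independent of $b$. Thus every unit vector $b\in\mathcal V$ satisfies
$$\|(I-M\tilde X)b\|\le\eta_j+CL^2\eta_j\le\eta_{j-1}.$$
The equations $PV_ib=0$ still hold on $\mathcal V$. Hence $M\in\Omega_{j-1}$. ∎

## 5. Optimality of the method

We now bound the order of an arbitrary method. Like Brent, Winograd and Wolfe [5], we perturb the function on smaller and smaller scales. Here the perturbations are random and are chosen without reference to the method.

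**THEOREM 5.1.** *For each integer $q\ge2$ there are constants $n_0$ and $C_0$ with the following property. Let $n\ge n_0$ and $A\ge n$. There is a probability distribution on $C^q$ maps $F:R^n\to R^n$, each with a Lipschitz Jacobian and a unique zero $x^*$, at which the Jacobian is nonsingular, such that for every method and every fixed input, with probability one,*
$$\psi_k\le\Big(k+\frac{\operatorname{ops}(k)}{\ell A}\Big)\frac{\log\min\{A,n^2\}+6\log\ell+C_0}{2n}+O(1)\qquad(k\to\infty). \tag{5.1}$$

By Fubini's theorem, the same bound holds for randomized methods. We first describe the distribution. In this section put
$$a=\min\{A,n^2/\ell^6\},\qquad r=\lfloor n/\ell\rfloor,\qquad N=n-r-1,\qquad t=\Big\lfloor\frac{n}{\ell^3\sqrt a}\Big\rfloor,$$
$$w=\lceil t\ell a\rceil,\qquad c=2w+(2n+2)t,\qquad \kappa=\lceil8c/r\rceil,\qquad p=\lfloor3n/t\rfloor .$$
For large $n$ we have $a\ge n$, $t\ge1$ and $c=O(t\ell a)$. With $\sigma$ as in Lemma 4.2,
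$$t\sigma=O(t^2a\ell^3/n)=O(n/\ell^3),\qquad t^2\le n/\ell^6,\qquad 2c/\kappa\le r/4 .$$
So (4.7) holds for large $n$. Also $p\le6\ell^3\sqrt a$. From now on, $C$ may depend on $n$, $A$ and $q$, but never on the index $j$ below.

Choose a small $R_1>0$, and define
$$\delta_j=R_j^{q+1},\qquad R_{j+1}=\delta_j^{2p+3}=R_j^\Lambda,\qquad \Lambda=(q+1)(2p+3).$$
Let $M_0,W_1,W_2,\dots$ be independent matrices with independent standard normal entries, and let $e_1$ be the first coordinate vector. Starting from $z_0=0$, put
$$M_j=M_{j-1}+\delta_jW_j,\qquad z_j=z_{j-1}+\delta_jM_j^{-1}e_1 .$$
Let $\mathcal B_j$ be the open ball with center $z_{j-1}$ and radius $R_j$.

Take a piecewise polynomial $C^q$ function $\varphi:R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. Put $\varphi_j(x)=\varphi(\|x-z_{j-1}\|^2/R_j^2)$, and define
$$F_0(x)=M_0x,\qquad F_j(x)=F_{j-1}(x)+\delta_j\varphi_j(x)\big(W_j(x-z_{j-1})-e_1\big). \tag{5.2}$$

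Let $\mathcal G_j$ be the event that $\|M_0^{-1}\|\le1$ and $\|W_i\|\le R_i^{-1/2}$ for all $i\le j$. Let $\mathcal G=\bigcap_j\mathcal G_j$. For small $R_1$, Markov's inequality shows that $\mathcal G$ has positive probability.

On $\mathcal G$, all derivatives of order at most $q$ of the $j$th correction in (5.2) are bounded by $CR_j$. For small $R_1$, the limit $F=\lim F_j$ is therefore $C^q$, has a bounded second derivative, and satisfies $\|F'(x)-M_0\|\le\frac12$ everywhere. Its Jacobian is thus nonsingular, and it has exactly one zero by the contraction principle. The required distribution is the law of $F$ conditioned on $\mathcal G$.

On $\mathcal G_j$ we also have $\|M_j^{-1}\|\le2$, and so $\|z_j-z_{j-1}\|\le2\delta_j$. Hence $\varphi_j=1$ on $\mathcal B_{j+1}$, the balls are nested, and by induction
$$F_j(x)=M_j(x-z_j)\qquad(x\in\mathcal B_{j+1}).$$
It follows that, on $\mathcal G$, the zero is $x^*=\lim z_j$, and that
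$$F=F_j\ \text{ outside }\mathcal B_{j+1},\qquad \|x-x^*\|\ge R_j/2\ \text{ for }x\notin\mathcal B_j. \tag{5.3}$$

We shall need the form of the Jacobian of $F_j$ on $\mathcal G_{j-1}$. Define the *region* of a point $x$ to be the largest $i\le j$ with $x\in\mathcal B_i$, or $1$ if there is none. In region $i$,
$$F_j'(x)=M_j+(M_{i-1}-M_j)+\varphi_i(x)\,\delta_iW_i+(\text{a matrix of rank at most one}). \tag{5.4}$$
The matrices $M_{i-1}-M_j$ and $\delta_iW_i$ do not involve $M_0$.

Fix a method and an input. Let $\tau_j$ be the index of the first evaluation in $\mathcal B_j$. Call level $j$ *fast* if $\tau_{j+1}<\tau_j+N$, with $\tau_j$ finite, and at most $n\ell A$ operations are performed between evaluations $\tau_j$ and $\tau_{j+1}$.

**LEMMA 5.2.** *The probability that $\mathcal G$ occurs and level $j$ is fast is at most $Cj^t\delta_j^{1/(10t)}$.*

*Proof.* Write
$$\delta=\delta_j,\quad W=W_j,\quad M=M_j,\quad z=z_{j-1},\quad \zeta=M^{-1}e_1,\quad L=\delta^{-1/(10t)} .$$
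Thus $z_j=z+\delta\zeta$. By (5.3), the runs on $F$ and $F_j$ agree until the point $x_{\tau_{j+1}}$ has been computed. We may therefore study the run on $F_j$.

Condition on values of $M_0,W_1,\dots,W_{j-1}$ in $\mathcal G_{j-1}$. The run up to the computation of $x_{\tau_j}$ is then fixed, and we may assume $\tau_j<\infty$.

*Step 1: division into segments.* Follow the run from evaluation $\tau_j$ for as long as it has used at most $N$ evaluations and $n\ell A$ operations. Divide this part into segments. A segment begins with an evaluation and ends as soon as it contains $t$ evaluations or $w$ operations. The next segment begins with the next evaluation.

There are at most $p$ segments. If $A>a$, then $t=1$ and there are at most $N$. If $A=a$, there are at most $N/t+n\ell A/w+1\le3n/t$.

Let $S_i$ be the span of the vectors $x-z$ over the evaluation points $x$ of the first $i$ segments, with $S_0=\{0\}$. Suppose that level $j$ is fast and $\|M\|\le L$. Then $\operatorname{dist}(\zeta,S_0)\ge1/L\ge\delta$. The distance from $\zeta$ to the last of these spaces is less than $R_{j+1}/\delta=\delta^{2p+2}$. Hence for some $i\le p$,
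$$\operatorname{dist}(\zeta,S_i)<\delta^2\operatorname{dist}(\zeta,S_{i-1}). \tag{5.5}$$

*Step 2: one unexplored column.* Fix $i$. Condition further on the vectors $W(x-z)$ for the evaluation points $x$ of the earlier segments. By (5.2), they determine $S_{i-1}$ and the whole state of the computation at the start of segment $i$.

The restriction of $W$ to $S_{i-1}^\perp$ is still standard Gaussian. This follows by induction, since each evaluation reveals $W$ on one vector, which is determined by what was revealed before.

Choose an orthonormal basis of $S_{i-1}^\perp$. If (5.5) holds, then some basis vector $f$ satisfies
$$\operatorname{dist}(\zeta,S_i)<\sqrt n\,\delta^2|\beta|,\qquad \beta=f^T\zeta. \tag{5.6}$$
Fix $f$, and condition also on the restriction of $W$ to $f^\perp$. The only remaining variable is the standard Gaussian vector $y=Wf$. Primes will denote derivatives with respect to $y$. Differentiating $M\zeta=e_1$ gives
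$$\zeta'=-\delta\beta M^{-1}. \tag{5.7}$$

*Step 3: differentiating the segment.* Split the set of $y$ satisfying (5.6) according to the path followed in segment $i$ and the regions of its evaluation points. There are at most $Cj^t$ pieces. Each piece has bounded complexity, and so does every number computed in the segment, as a function of $y$ on that piece.

Let $x^{(1)},x^{(2)},\dots$ be the at most $t$ evaluation points of the segment. On each piece we can choose semialgebraic functions $v,\lambda_l,\rho$ of bounded complexity with
$$\zeta=v+\sum_l\lambda_l\,(x^{(l)}-z)+\beta\rho,\qquad v\in S_{i-1},\qquad \|\rho\|<\sqrt n\,\delta^2 .$$
By Lemma 4.1, outside a set of probability $C\delta^{1/2}$ in each piece, all these functions are differentiable and $\|\rho'\|\le\delta^{3/2}$. At such a point put $V_l=(x^{(l)})'$. By (5.7),
$$-\delta\beta M^{-1}=\sum_l\lambda_lV_l+\beta\rho'+\Big[v'+\sum_l(x^{(l)}-z)\lambda_l'+\rho\beta'\Big].$$

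The range of the matrix in brackets lies in $S_i+\operatorname{span}\{\rho\}$, which has dimension at most $N+1=n-r$. Its kernel therefore has dimension at least $r$. By (5.6), $\beta\ne0$. Put $X=-\sum_l\lambda_lV_l/(\delta\beta)$. If $\|M\|\le L$, then every $b$ in this kernel satisfies
$$\|(I-MX)b\|=\|M\rho'b\|/\delta\le L\delta^{1/2}\|b\|\le L^{-4t}\|b\|. \tag{5.8}$$

*Step 4: the derivatives form a linear scheme.* Numbers available before the segment have derivative zero. The derivative of the result of an arithmetic operation is a linear combination of the derivatives of its operands, with at most two coefficients. (A square root that vanishes at the point has a local minimum there, so its derivative is zero.) The derivative of the $l$th function value is
$$F_j'(x^{(l)})\,V_l+\chi_lI,\qquad \chi_l=\delta\,\varphi_j(x^{(l)})\,f^T(x^{(l)}-z).$$

Substitute (5.4), and regard the following numbers as parameters:

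- the two coefficients of each operation;
- for each evaluation, the number $\chi_l$, the cutoff value in (5.4), and the $2n$ entries of the factors of the rank-one term.

There are at most $c$ parameters. Successive substitution now gives a recurrence (4.1) of bounded degree. If the segment has fewer than $t$ evaluations, we append zero matrices.

The polynomial matrices in this recurrence are determined by three things: the pattern in which results of the segment are used later in the segment, the regions of its evaluation points, and $W_1,\dots,W_j$. The number of possible patterns is bounded. Thus (5.8) says that $M$ is solved to accuracy $L^{-4t}$ in dimension $r$ by one of a list of at most $Cj^t$ schemes. This list depends only on $W_1,\dots,W_j$.

*Step 5: adding the probabilities.* Remove all conditioning. The exceptional sets of Step 3, summed over $i$, $f$ and the pieces, have probability at most $Cj^t\delta^{1/2}$. The event $\|M\|>L$ has probability at most $C/L$, by Markov's inequality.

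Finally, condition on $W_1,\dots,W_j$ alone. The list of schemes is then fixed, while $M=M_0+\sum_{i\le j}\delta_iW_i$ is unit Gaussian. By Theorem 4.3, the probability that $\|M\|\le L$ and that a scheme in the list solves $M$ as in (5.8) is at most $Cj^t/L$. The sum of the three bounds is at most $Cj^t/L$. ∎

*Proof of Theorem 5.1.* The bounds in Lemma 5.2 are summable. By the Borel–Cantelli lemma, almost surely on $\mathcal G$ only finitely many levels are fast.

Let $j(k)$ be the number of indices $j$ with $\tau_j\le k$. Every level that is completed and is not fast takes at least $N$ evaluations or more than $n\ell A$ operations. Hence
$$j(k)\le\frac kN+\frac{\operatorname{ops}(k)}{n\ell A}+O(1)\le\frac1N\Big(k+\frac{\operatorname{ops}(k)}{\ell A}\Big)+O(1).$$
By (5.3), $\varepsilon_k\ge R_{j(k)+1}/2$. Since $\log(1/R_{j+1})=\Lambda^j\log(1/R_1)$, we obtain
$$\psi_k\le j(k)\log\Lambda+O(1).$$
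Now $1/N=(1+O(1/\ell))/n$ and $\log\Lambda\le\frac12\log a+3\log\ell+O(1)$, with constants depending only on $q$. As $\log a\le2\ell$, this gives (5.1). ∎

*Proof of Theorem 2.1.* The left inequality follows from Theorem 3.3.

For the right inequality, suppose that a method attains efficiency $e$ with overhead $A$. Apply Theorem 5.1 with $q=2$. There are countably many rational inputs, so some $F$ satisfies (5.1) for all of them. Choose a rational input sufficiently close to $(x^*,F'(x^*))$. For this run $\operatorname{ops}(k)\le Ak+o(k)$, and so
$$2ne\le(1+1/\ell)\big(\log\min\{A,n^2\}+6\log\ell+C_0\big)=\log\min\{A,n^2\}+6\log\ell+O(1).\qquad∎$$

*Proof of Corollary 2.2.* Apply Theorem 5.1 with $A=K$, choosing $F$ and the input in the same way. Since $k+\operatorname{ops}(k)/(\ell K)\le(Kk+\operatorname{ops}(k))/K$, we get
$$\mathcal E_{\rm tot}(n,K)\le\frac{\log\min\{K,n^2\}+O(\log\ell)}{2nK}.$$
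Algorithm 3.1 with $A=\max\{c_0n,K/\ell\}$ gives
$$\mathcal E_{\rm tot}(n,K)\ge\frac{\log\min\{K,n^2\}-O(\log\ell)}{2n(K+A)}.$$
Here $A=O(K)$ always, and $A=o(K)$ when $n\to\infty$ and $K/n\to\infty$. ∎

## 6. Concluding remarks

With overhead $n^\beta$ and $1<\beta\le2$, the best efficiency is asymptotic to $\beta(\log n)/(2n)$. The same formula with $\beta=1$ holds for overhead $c_0n$. In particular, the efficiency proved for the SCC and CSSCC methods is, to leading order, exactly what linear overhead allows. Unlimited arithmetic improves it by a factor of two. The lower bound places no restriction on how the arithmetic is organized, so fast matrix multiplication cannot change these conclusions.

The results are about asymptotic complexity. The neighborhood of convergence in Theorem 3.3 depends on $F$ and $n$ and may be very small, because Krylov matrices are often badly conditioned. We have made no numerical experiments and claim no advantage in floating-point arithmetic. Whether (1.2) can be attained by a numerically stable method remains open.

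The hard functions in section 5 have any prescribed finite smoothness and have dense Jacobians. Our lower bound does not cover analytic maps or Jacobians of known special structure. We have also not determined the coefficient of the $\log\log n$ term in (1.2).
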